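# Multi-body design centering in a generic container

Claude

*Autonomous unpublished manuscript*

**Summary.** We inscribe $N$ nonoverlapping bodies of maximal total volume into a container in $\mathbb R^m$, $m\ge2$, described by smooth inequalities. Each body is a translated and scaled copy of a prescribed smooth convex body of positive curvature. We ask which regularity properties are generic if only the container may be perturbed.

We show that generically every local maximizer satisfies the Reduction Ansatz and the second order sufficiency condition, has a strictly positive multiplier vector, and keeps its contacts under perturbations of the container. In the plane the linear independence constraint qualification is generic as well. For balls it is generic if and only if $m=2$ or $N\le m+4$. In all other cases there is a nonempty open set of containers whose optimal packing of balls has more contacts than variables.

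**Key words:** Design centering, Reduction Ansatz, Genericity, Strict complementarity, Ball packing.

## 1 Introduction

**Multi-body design centering.** Let $m\ge2$, and let $K_1,\dots,K_N\subset\mathbb R^m$ be compact convex sets with the origin in their interior and with $C^\infty$ boundaries of positive Gauss curvature. Put $n=(m+1)N$ and

$$x=(p_1,r_1,\dots,p_N,r_N)\in X=(\mathbb R^m\times(0,\infty))^N\subset\mathbb R^n,\qquad B_i(x)=p_i+r_iK_i .$$

We call $x$ a *packing* if the bodies $B_i(x)$ have disjoint interiors. For a container $C\subset\mathbb R^m$ we study

$$MDC:\quad \max_{x\in X}\ f(x)=\sum_{i=1}^N r_i^m\operatorname{vol}K_i\quad\text{subject to}\quad x\text{ is a packing},\quad B_i(x)\subset C,\ 1\le i\le N .$$

For three disks in a triangle this is Malfatti's marble problem ([2, 22]).

**The question.** Stein [20] treats design centering as a semi-infinite program. For one body he shows that the Reduction Ansatz generically holds at each local maximizer, and that there are at most as many contacts as variables. He illustrates the multi-body problem by twelve disks of maximal total area in a nonconvex container, and remarks that his results extend to several bodies.

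Genericity in [20] refers to perturbations of all defining functions. After such a perturbation the twelve disks are no longer disks, and the objective is no longer their area. In a cutting problem, however, the shapes are prescribed and only the raw piece varies. We therefore ask: *is a generic container enough to make the optimal packings nondegenerate?*

The difficulty is that the constraints between the bodies do not involve the container. They define fixed, possibly singular sets, and a body in the middle of the packing need not touch the wall at all. Jet transversality cannot move these constraints into general position.

**Results.** The answer has three parts.

- For all $m$, $N$ and $K_i$ as above, a generic container yields every ingredient of nondegeneracy at every local maximizer, except possibly the linear independence of the constraints between the bodies. These constraints still define a smooth manifold there, and all contacts are stable (Theorem 1 and Lemma 3).
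- For a generic container linear independence holds as well if $m=2$, or if the bodies are balls and $N\le m+4$ (Theorem 2).
- For balls with $m\ge3$ and $N\ge m+5$ it fails at the global maximizer, for a nonempty open set of containers (Theorem 3).

Thus the answer is positive for twelve disks, and for seven balls in $\mathbb R^3$. Eight balls in $\mathbb R^3$ have 32 variables, but their optimal packing can stably have 34 contacts.

**Earlier work.** The genericity theorems for general semi-infinite programs in [9, 14] perturb all data. Generic strict complementarity and active manifolds for fixed semi-algebraic constraints are obtained in [8], where the objective may be tilted in all variables. For a single ball, perturbations of the container alone belong to the singularity theory of distance functions ([17, 21]).

The closest results for several bodies come from rigidity theory. Contacts of jammed planar disk packings with generic ratios of radii are counted in [4, 5], and rigidity under constraints on the radii is studied in [6]. The independence of the contacts between planar disks is proved in [5]; see [7] for centrally symmetric bodies and [19] for a related transversality argument. We recall this argument in Section 4. In $MDC$ the radii are decision variables and cannot be assumed generic. To our knowledge, neither Theorem 1 for several bodies nor the threshold $m+5$ appears in the literature.

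Section 2 provides optimality conditions and the relevant notion of regularity, and Section 3 proves that regularity is generic. Sections 4 and 5 treat linear independence and its stable failure. Section 6 contains final remarks.

## 2 Optimality conditions

**Containers.** Fix a closed ball $Y\subset\mathbb R^m$ and a nonempty finite set $J$. Let $\mathcal C$ be the set of all $c\in C^\infty(Y,\mathbb R^J)$ for which

$$C=\{y\in Y\mid c_j(y)\le0,\ j\in J\}$$

is nonempty, lies in the interior of $Y$, and satisfies the linear independence constraint qualification (LICQ) at each of its points. The container may have corners and need not be convex or connected. The set $\mathcal C$ is open in the separable Fréchet space $C^\infty(Y,\mathbb R^J)$. A subset of $\mathcal C$ is *generic* if it contains a countable intersection of open dense sets. By Baire's theorem it is then dense.

**Contacts between bodies.** We write directions in $\mathbb R^n$ as $\xi=(\dot p_i,\dot r_i)_{1\le i\le N}$. With the support function $h_i$ of $K_i$ and a unit vector $u$ we define the linear form

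$$a_{i,u}\,\xi=\langle u,\dot p_i\rangle+h_i(u)\,\dot r_i .$$

For a pair $e=\{i,l\}$ the two bodies have disjoint interiors if and only if

$$g_e(x):=\max_{|u|=1}\ \big(\langle u,p_l-p_i\rangle-r_ih_i(u)-r_lh_l(-u)\big)\ \ge\ 0 ,$$

and equality means that they touch. The function $g_e$ is convex and positively homogeneous.

At a zero of $g_e$ the only maximizer is the outer normal $u=u_{il}$ of $B_i$ at the contact point. It is nondegenerate, since $\Gamma=r_iD^2h_i(u)+r_lD^2h_l(-u)$ is positive definite on $u^\perp$. Hence $g_e$ is smooth near its zeros. Put $\Delta=\dot p_l+\dot r_l\nabla h_l(-u)-\dot p_i-\dot r_i\nabla h_i(u)$, and let $\Delta'$ be its projection to $u^\perp$. Implicit differentiation gives

$$Dg_e\,\xi=\langle u,\Delta\rangle=-a_{i,u_{il}}\xi-a_{l,u_{li}}\xi,\qquad D^2g_e(\xi,\xi)=\langle\Delta',\Gamma^{-1}\Delta'\rangle. \tag{1}$$

In particular,

$$\dot r_i=\dot r_l=0,\quad Dg_e\,\xi=0,\quad D^2g_e(\xi,\xi)=0\qquad\Longrightarrow\qquad\dot p_i=\dot p_l. \tag{2}$$

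For a packing $\bar x$ let $E$ be the set of touching pairs. For $F\subset E$ we put

$$T_F=\bigcap_{e\in F}\ker Dg_e(\bar x),\qquad T=T_E,\qquad S=\{x\mid g_e(x)=0,\ e\in E\}.$$

We call $\bar x$ *clean* if $S$ is a smooth manifold near $\bar x$ whose tangent space at $\bar x$ is $T$.

**Lemma 1.** *Let $\psi$ be a smooth map from a neighborhood of the origin of a finite-dimensional space into $S$. If $\psi(0)=\bar x$ and $D\psi(0)$ has range $T$, then $\bar x$ is clean.*

*Proof.* A maximal subfamily of the $g_e$, $e\in E$, with independent derivatives at $\bar x$ locally defines a manifold $S'\supset S$ with tangent space $T$. As a map into $S'$, $\psi$ is a submersion at the origin. Hence $S=S'$ near $\bar x$. □

**Wall contacts.** The inclusions $B_i(x)\subset C$ are the semi-infinite constraints

$$c_j(p_i+r_iz)\le0\quad\text{for all }z\in K_i,\ j\in J,\ 1\le i\le N .$$

A *wall contact* of a feasible point is an active triple $(i,j,z)$. At $y=p_i+r_iz$ we have $\nabla c_j(y)\neq0$. Thus $z\in\partial K_i$, and $\nabla c_j(y)$ is a positive multiple of the outer unit normal $u_i(z)$ of $K_i$.

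Different wall contacts have different points $y$. Indeed, $y$ determines $j$ by LICQ. It also determines $i$, because two smooth bodies with the same outer normal at a common boundary point overlap.

For wall contacts $(i_k,j_k,z_k)$ with points $y_k$, the derivatives of the constraints with respect to $x$ are the forms

$$d_k\,\xi=\langle\nabla c_{j_k}(y_k),\ \dot p_{i_k}+\dot r_{i_k}z_k\rangle. \tag{3}$$

**Lemma 2.** *At a local maximizer $\bar x$ of $MDC$ there are a set $F\subset E$, wall contacts $(i_k,j_k,z_k)$, $1\le k\le s$, and positive numbers $\omega_e,\mu_k$ with*

$$Df=\sum_{k=1}^s\mu_kd_k-\sum_{e\in F}\omega_eDg_e , \tag{4}$$

*such that the forms on the right are linearly independent. Each component of the graph $(\{1,\dots,N\},F)$ contains some $i_k$.*

*Proof.* By John's condition ([12]), the origin is a nontrivial nonnegative combination of $-Df$, the forms $-Dg_e$, $e\in E$, and finitely many forms (3). Except for $-Df$, all of these are positive on the direction $\xi^0$ given by $\dot p_i=0$, $\dot r_i=1$ for all $i$. Hence the coefficient of $-Df$ is positive, and Carathéodory's theorem for cones gives (4).

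Suppose that a component contains no $i_k$. Let $\xi$ equal $(p_i,r_i)$ on this component and zero elsewhere. By homogeneity of $g_e$ the right hand side of (4) vanishes on $\xi$, whereas $Df\,\xi>0$. □

**Regular points.** The *Reduction Ansatz* holds at a feasible point $\bar x$ if, for every wall contact, $z$ is a nondegenerate critical point of $c_j(p_i+r_i\,\cdot)$ on $\partial K_i$. We have seen that the other lower level regularity conditions are automatic.

In this case there are finitely many wall contacts. The implicit function theorem continues them to local maximizers with values $\varphi_k(x,\tilde c)$, for $(x,\tilde c)$ near $(\bar x,c)$, and $D_x\varphi_k(\bar x,c)=d_k$. Locally $MDC$ becomes the finite problem (cf. [10])

$$\max_x f(x)\quad\text{subject to}\quad g_e(x)\ge0,\ e\in E,\qquad\varphi_k(x,\tilde c)\le0\ \text{ for all }k .$$

Its Lagrangian is $L=f+\sum_e\omega_eg_e-\sum_k\mu_k\varphi_k$. We call $\bar x$ *regular* if the following conditions hold.

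- **(R1)** The Reduction Ansatz holds at $\bar x$.
- **(R2)** The point $\bar x$ is clean, and the forms $d_k$ are linearly independent on $T$.
- **(R3)** We have $D_xL=0$ at $\bar x$ for some multipliers $\omega_e$, $e\in E$, and $\mu_k$ which are all positive.
- **(R4)** The form $D_x^2L$ is negative definite on $T_0=T\cap\bigcap_k\ker d_k$.

Under (R1) and (R2) the set $M_0(c)=\{x\in S\mid\varphi_k(x,c)=0\text{ for all }k\}$ is locally a manifold of feasible points, with tangent space $T_0$ at $\bar x$. For any multipliers with $D_xL=0$, the restriction of $D^2_xL$ to $T_0$ is the Hessian of $f|_{M_0(c)}$. Thus (R4) does not depend on their choice.

By the second order sufficiency theorem, a regular point is a strict local maximizer. It is *nondegenerate* in the usual sense ([13, 20]) if LICQ holds in the finite problem. In view of (R2), this just means that the forms $Dg_e$, $e\in E$, are linearly independent.

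Regularity already suffices for stability. The first part of the next lemma is an active manifold argument in the spirit of [16]. In the second part, the *closed problem* is $MDC$ with $r_i=0$ allowed and with the constraints $g_e\ge0$. Its feasible set is compact.

**Lemma 3.**

*(i) Let $\bar x$ be regular for $c$. There is a neighborhood of $\bar x$ which, for every $\tilde c$ near $c$, contains exactly one local maximizer $x(\tilde c)$. It depends continuously on $\tilde c$, is regular, and has the same active constraints as $\bar x$.*

*(ii) Suppose that all global maximizers of the closed problem for $c$ lie in $X$ and are regular. Then they are finite in number, and for $\tilde c$ near $c$ every global maximizer of the closed problem is one of their continuations from (i).*

*Proof.* (i) Apply the implicit function theorem to the Lagrange system on the manifold $S$. By (R2) and (R4), $f|_{M_0(\tilde c)}$ has exactly one critical point $x(\tilde c)$ near $\bar x$. It is continuous in $\tilde c$ and has a negative definite Hessian.

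Along $S$ the rank of $(Dg_e)_{e\in E}$ is at most $\operatorname{codim}S$, with equality at $\bar x$, so it is locally constant. Hence (R2) persists, and the multipliers can be chosen continuously. They remain positive, so that $x(\tilde c)$ is regular.

If uniqueness fails, there are $c^\nu\to c$ and local maximizers $x^\nu\to\bar x$ with $x^\nu\notin M_0(c^\nu)$. Let $\hat x^\nu$ be a nearest point in $M_0(c^\nu)$. We may assume that all $x^\nu$ have the same active constraints and that $(x^\nu-\hat x^\nu)/|x^\nu-\hat x^\nu|\to\eta$. Then $\eta$ is a unit vector orthogonal to $T_0$. It satisfies $Dg_e\eta\ge0$ and $d_k\eta\le0$, with equality for the constraints active at $x^\nu$.

Evaluation on $\xi^0$ shows that the multipliers from Lemma 2 at $x^\nu$ are bounded. Passing to the limit in (4) gives $Df(\bar x)\eta=0$. Now (R3) forces $\eta\in T_0$, a contradiction.

(ii) The global maximizers form a compact discrete set. Their continuations show that the optimal value is lower semi-continuous at $c$. Hence, for $c^\nu\to c$, every limit of global maximizers for $c^\nu$ is a global maximizer for $c$, and (i) applies. □

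## 3 Genericity of regular maximizers

**Theorem 1.** *There is a generic set $\mathcal C^\star\subset\mathcal C$ such that, for $c\in\mathcal C^\star$, every local maximizer of $MDC$ is regular.*

The proof splits the motions which preserve the contacts in $F$ into two kinds. Those of the first kind can be produced by moving the wall. Those of the second kind keep all wall contact points fixed, and at a maximizer convexity forces them to be blocked by further contacts. Convexity is used in related ways in jamming theory (see [4, Section 2]) and for Malfatti's problem ([2]).

**An unreduced Lagrangian.** A *pattern* consists of a set $F$ of pairs and of indices $(i_k,j_k)$, $1\le k\le s\le n$, such that each component of $(\{1,\dots,N\},F)$ contains some $i_k$. There are finitely many patterns. For a given pattern put

$$\zeta=(x,z,\omega,\mu)\in Z=X\times\prod_{k=1}^s\partial K_{i_k}\times(0,\infty)^F\times(0,\infty)^s,\qquad y_k=p_{i_k}+r_{i_k}z_k,$$

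$$\mathcal L_c(\zeta)=f(x)+\sum_{e\in F}\omega_eg_e(x)-\sum_{k=1}^s\mu_kc_{j_k}(y_k).$$

Let $\mathcal O\subset Z\times\mathcal C$ be the open set of pairs $(\zeta,c)$ such that

- all bodies lie in the interior of $Y$, and the $y_k$ are pairwise distinct,
- the $g_e$, $e\in F$, are smooth near $x$ and have independent derivatives at $x$,
- $\lambda_k:=\langle\nabla c_{j_k}(y_k),u_{i_k}(z_k)\rangle>0$ for all $k$.

We call $(\zeta,c)\in\mathcal O$ *critical* if $D\mathcal L_c(\zeta)=0$. Feasibility of $x$ is not required. By Lemma 2 every local maximizer gives rise to a critical pair.

Let $\mathcal P$ be the space of $\mathbb R^J$-valued polynomials of degree at most $2n$. Their values and first derivatives can be prescribed at any $s\le n$ distinct points. At a critical pair let $\mathcal H$ be the Hessian of $\mathcal L_c$, and for $q\in\mathcal P$ put $\mathcal Qq=D(\mathcal L_{c+q}-\mathcal L_c)(\zeta)$. Moreover, let

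$$H=D^2f+\sum_{e\in F}\omega_eD^2g_e,\qquad W=\{\xi\in T_F\mid\dot p_{i_k}+\dot r_{i_k}z_k=0,\ 1\le k\le s\}. \tag{5}$$

**Lemma 4.** *At each critical pair the following assertions hold.*

*(i) The form $H$ is positive definite on $W$. Consequently $T_F=R\oplus W$, where $R=\{\xi\in T_F\mid H(\xi,W)=0\}$.*

*(ii) The ranges of $\mathcal H$ and $\mathcal Q$ span the cotangent space of $Z$.*

*(iii) If $\mathcal H$ is nonsingular and $\zeta(q)$ is the continued critical point of $\mathcal L_{c+q}$, then the derivative of its $x$-component at $q=0$ has range $R$.*

*Proof.* All summands of $H$ are positive semi-definite. Let $\xi\in W$ and $H(\xi,\xi)=0$. The first summand gives $\dot r=0$. By (2), $\dot p$ is constant on the components of the graph, and it vanishes at each $i_k$. This proves (i).

For a tangent vector $\dot\zeta=(\xi,\dot z,\dot\omega,\dot\mu)$ put $\dot y_k=\dot p_{i_k}+\dot r_{i_k}z_k+r_{i_k}\dot z_k$. Then

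$$(\mathcal Qq)\dot\zeta=-\sum_k\big(\dot\mu_k\,q_{j_k}(y_k)+\mu_k\,Dq_{j_k}(y_k)\,\dot y_k\big).$$

Thus the annihilator of the range of $\mathcal Q$ is $\mathcal N=\{\dot\zeta\mid\dot\mu=0,\ \dot y=0\}$. We claim that for $\dot\zeta\in\mathcal N$ and a linear form $\ell$ on $\mathbb R^n$

$$\mathcal H\dot\zeta=(\ell,0,0,0)\quad\Longleftrightarrow\quad\dot z=0,\quad\xi\in W,\quad\ell=H\xi+\sum_{e\in F}\dot\omega_eDg_e . \tag{6}$$

To see this, we differentiate the partial derivatives of $\mathcal L_c$ along $\dot\zeta$. Since $\dot y_k=0$, both $c_{j_k}(y_k)$ and $\nabla c_{j_k}(y_k)$ are stationary. In particular the $\mu$-component of $\mathcal H\dot\zeta$ vanishes.

The gradient of $\mathcal L_c$ with respect to $z_k$ is $-\mu_kr_{i_k}(I-uu^\top)\nabla c_{j_k}(y_k)$ with $u=u_{i_k}(z_k)$, and at the critical pair $\nabla c_{j_k}(y_k)=\lambda_ku$. Its derivative is therefore $\mu_kr_{i_k}\lambda_k\,Du_{i_k}(z_k)\dot z_k$. As the curvature is positive, this vanishes exactly for $\dot z_k=0$.

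The $\omega$-component vanishes exactly for $\xi\in T_F$. Given $\dot y=0$ and $\dot z=0$, this means $\xi\in W$. Finally, $d_k$ depends only on $y_k$ and $z_k$, so that the $x$-component is then $H\xi+\sum\dot\omega_eDg_e$. This proves (6).

A vector annihilating both ranges in (ii) satisfies (6) with $\ell=0$. Evaluation on $\xi$ gives $H(\xi,\xi)=0$. Hence $\xi=0$, and then $\dot\omega=0$ by independence. This proves (ii).

In (iii) the derivative of $\zeta(q)$ is $-\mathcal H^{-1}\mathcal Q$. A form $\ell$ annihilates the range of its $x$-component if and only if $\mathcal H^{-1}(\ell,0,0,0)\in\mathcal N$. By (6) this means $\ell\in HW+\operatorname{span}\{Dg_e\mid e\in F\}$, and the latter space is the annihilator of $R$. □

**The generic set.** We remove two meager sets from $\mathcal C$.

First, we remove every $c$ which belongs to a critical pair with singular $\mathcal H$, for some pattern. By Lemma 4(ii) and the parametric transversality theorem ([11]), the removed set meets each affine space $c+\mathcal P$ in a null set. Hence it has no interior points. It is also a countable union of closed sets, because $\mathcal O$ is a countable union of closed sets whose $\zeta$-components range in compact sets. Thus it is meager.

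Second, each critical pair with nonsingular $\mathcal H$ has an open neighborhood $Z_\alpha\times U_\alpha\subset\mathcal O$ in which the critical pairs form the graph of a continuous map $\zeta_\alpha:U_\alpha\to Z_\alpha$. By second countability, countably many such neighborhoods cover all these pairs. Let $x_\alpha$ be the $x$-component of $\zeta_\alpha$. Consider the relatively closed subsets

$$\{c\in U_\alpha\mid B_i(x_\alpha(c))\subset C\text{ for all }i\},\qquad\{c\in U_\alpha\mid g_e(x_\alpha(c))=0\} \tag{7}$$

of $U_\alpha$, where $e$ runs through all pairs. We remove their boundaries in $U_\alpha$, which are nowhere dense.

The remaining set $\mathcal C^\star$ is generic. *If $c\in\mathcal C^\star$ belongs to one of the sets (7), then it is an interior point of that set.*

*Proof of Theorem 1.* Let $c\in\mathcal C^\star$, and let $\bar x$ be a local maximizer. Lemma 2 yields a pattern and a critical pair $(\bar\zeta,c)$. Its Hessian $\mathcal H$ is nonsingular, and $\bar\zeta=\zeta_\alpha(c)$ for some $\alpha$.

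*Step 1: the Reduction Ansatz.* Add $t\prod_k|y-y_k|^2$ to each $c_j$. This does not change values or first derivatives at the $y_k$, so for small $t$ the point $\zeta_\alpha$ remains equal to $\bar\zeta$. Since $c$ is interior to the first set in (7), for some $t>0$ we obtain

$$c_j(y)\le-t\prod_{k=1}^s|y-y_k|^2\quad\text{for all }y\in\bigcup_iB_i(\bar x),\ j\in J .$$

Hence the $s$ chosen wall contacts are the only ones, and they are nondegenerate. This is (R1).

Along a line $\bar x+t\xi$ with $\xi\in W$ the points $p_{i_k}+r_{i_k}z_k$ do not move, so that each $z_k$ stays a lower level critical point. For small $|t|$ it follows that

$$\varphi_k(\bar x+t\xi,c)=0,\qquad D_x\varphi_k(\bar x+t\xi,c)=d_k. \tag{8}$$

*Step 2: the motions in $W$ are blocked.* We show

$$\xi\in W,\quad Dg_e\,\xi\ge0\ \text{ for all }e\in E\qquad\Longrightarrow\qquad\xi=0. \tag{9}$$

By (8) and the convexity of the $g_e$, the point $\bar x+t\xi$ is feasible for small $t>0$. From (4) we get $Df\,\xi=0$. Since $f$ is strictly convex in $r$, maximality implies $\dot r=0$. Then $f(\bar x+t\xi)=f(\bar x)$, so $\bar x+t\xi$ is itself a local maximizer for small $t>0$.

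By (2), two bodies can touch at $\bar x+t\xi$ only if $\dot p_i=\dot p_l$. The bodies touching the wall are those with the indices $i_k$, and $\dot p_{i_k}=0$. Lemma 2, applied at $\bar x+t\xi$, connects every body to one of these through contacts. Hence $\dot p=0$.

*Step 3: cleanness.* For each $e\in E$ the function $c$ is interior to the second set in (7). Thus $x_\alpha(c+q)\in S$ for small $q\in\mathcal P$, and Lemma 4(iii) gives $R\subset T\subset T_F=R\oplus W$. By (9) we have $T\cap W=\{0\}$. Therefore

$$T=R,\qquad T_F=T\oplus W,\qquad H(T,W)=0. \tag{10}$$

Lemma 1 shows that $\bar x$ is clean. The $d_k$ are independent on $T_F$ by Lemma 2, and they vanish on $W$. So they are independent on $T$, and (R2) holds.

*Step 4: strict complementarity.* If $E=F$, then (R3) is (4). Otherwise, (9) and Stiemke's theorem of the alternative give numbers $\beta_e>0$, $e\in E\setminus F$, such that $\sum\beta_eDg_e$ vanishes on $W$. This form also vanishes on $T$, and hence on $T_F$. So $\beta$ extends to a vector with $\sum_{e\in E}\beta_eDg_e=0$. Adding a small positive multiple of $\beta$ to the multipliers in (4) gives (R3).

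*Step 5: the second order condition.* We use the multipliers from (4). By Step 1 the $z$-block of $\mathcal H$ is nonsingular. Its Schur complement is the Hessian of $L$ with respect to $(x,(\omega_e)_{e\in F},\mu)$, which is thus nonsingular too. Consequently $D_x^2L$ is nondegenerate on $T_F\cap\bigcap_k\ker d_k=T_0\oplus W$.

By (8) we have $D_x^2\varphi_k\,\xi=0$ for $\xi\in W$. Together with (10) this gives $D_x^2L(T_0,W)=H(T_0,W)=0$. So $D^2_xL$ is nondegenerate on $T_0$. There it is also negative semi-definite, because $\bar x$ locally maximizes $f$ on $M_0(c)$. This proves (R4). □

**Corollary 1.** *For all $c$ in an open dense subset of $\mathcal C$, the set of global maximizers of $MDC$ is nonempty, finite, and consists of regular points.*

*Proof.* Let $c$ be generic in the sense of Theorem 1 for every subfamily of $K_1,\dots,K_N$. Suppose that a global maximizer of the closed problem has some $r_i=0$. As $C$ is the closure of its interior, the bodies with positive $r_l$ must cover $C$. They form a maximizer for a subfamily with infinitely many wall contacts, contradicting (R1). Hence Lemma 3(ii) applies to a dense set of $c$. □

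## 4 Linear independence of the contacts

**Theorem 2.** *Let $m=2$, or let all $K_i$ be the unit ball and $N\le m+4$. Then every regular point is nondegenerate. In particular, for $c\in\mathcal C^\star$ every local maximizer is nondegenerate and has at most $n$ contacts, wall contacts included.*

We have to show that the forms $Dg_e$, $e\in E$, are independent.

**The plane.** Here we follow [5, 7]. Suppose that $\sum\beta_eDg_e=0$ with $\beta\ne0$. Joining the points $p_i$ to the contact points draws the pairs with $\beta_e\ne0$ as a simple plane graph. By Cauchy's combinatorial lemma ([1], [5, Lemma 2.7]), there is a nonisolated vertex $i$ around which the signs of $\beta_{il}$ change at most twice. By (1),

$$\sum_l\beta_{il}\,\big(u_{il},\,h_i(u_{il})\big)=0 .$$

The points $u_{il}/h_i(u_{il})$ lie in the same cyclic order on the boundary of the polar body of $K_i$, which is strictly convex. So some affine function has the strict sign of $\beta_{il}$ at each of these points with $\beta_{il}\ne0$. Summing its values with the weights $\beta_{il}h_i(u_{il})$ gives a positive number, contradicting the displayed equation.

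**Balls.** We use the classical Lorentzian coordinates; see [3, 15] for their use in studying contact graphs. On $\mathbb R^m\times\mathbb R\times\mathbb R$ consider the form

$$[(w,\alpha,\beta),(w',\alpha',\beta')]=\langle w,w'\rangle-\tfrac12(\alpha\beta'+\beta\alpha')$$

of signature $(m+1,1)$. The map $(p,r)\mapsto v=r^{-1}(p,\,1,\,|p|^2-r^2)$ is a diffeomorphism from the set of balls onto $\{[v,v]=1,\ \alpha>0\}$. For $i\ne l$ we have

$$\delta_{il}:=-1-[v_i,v_l]=\frac{|p_i-p_l|^2-(r_i+r_l)^2}{2r_ir_l},$$

which is a positive multiple of $g_{\{i,l\}}$. The tangent space at $v_i$ is $v_i^\perp$. A linear dependence of the $Dg_e$ therefore yields a symmetric matrix $\Omega\neq0$ with

$$\sum_{l=1}^N\Omega_{il}v_l=0\ \text{ for all }i,\qquad\Omega_{il}\,\delta_{il}=0\ \text{ for }i\ne l. \tag{11}$$

We call such a matrix a *stress*. The next two lemmas show that a clean packing with a stress has at least $(m+2)+3$ balls. This will complete the proof of Theorem 2.

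**Lemma 5.** *If a clean packing of balls has a stress, then the $v_i$ span $\mathbb R^{m+2}$.*

*Proof.* Any two of the $v_i$ are independent, so $N\ge3$. Suppose that $w\ne0$ is orthogonal to all $v_i$. As $v_1+v_2+v_3$ has square at most $-3$, we have $[w,w]>0$.

For each $\phi\in\mathbb R^N$ the direction $\dot v_i=\phi_iw$ lies in $T$, and hence is tangent to a smooth curve in $S$. Along this curve $\sum_{i,l}\Omega_{il}[v_i,v_l]$ is constant. By (11) its second derivative is $2[w,w]\,\phi^\top\Omega\phi$. Thus $\Omega=0$, a contradiction. □

**Lemma 6.** *If a packing of balls has a stress, then the $v_i$ satisfy three independent linear relations.*

*Proof.* This is clear if $\Omega$ has rank at least three. Otherwise, discard the balls belonging to zero rows and write $\Omega_{il}=Q(b_i,b_l)$. Here $Q$ is a nondegenerate symmetric form on a space of dimension one or two, spanned by the nonzero vectors $b_i$. By (11),

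$$\sum_l\lambda(b_l)\,v_l=0\quad\text{for every linear form }\lambda. \tag{12}$$

Taking the product with $v_i$ and putting $b=\frac12\sum_lb_l$ gives

$$b-b_i=-\tfrac12\sum_{l\ne i}\delta_{il}\,b_l,\qquad\text{where }\delta_{il}\ge0\text{ and }\delta_{il}\,Q(b_i,b_l)=0. \tag{13}$$

In dimension one all $\delta_{il}$ vanish, so all $b_i$ equal $b$. Then (12) gives $\sum v_l=0$. This is impossible, since the coordinates $1/r_l$ are positive. Hence the dimension is two.

If $Q(b_i,b_i)=0$, then $b_i^\perp=\mathbb Rb_i$, and (13) gives $b\in\mathbb Rb_i$. If $Q(b_i,b_i)\ne0$, we claim that $b=b_i$. Otherwise $\delta_{il}>0$ for some $l$. For every such $l$ the vectors $b_i,b_l$ form an orthogonal basis. Equation (13) for $i$ and for $l$ gives $b-b_i\in\mathbb Rb_l$ and $b-b_l\in\mathbb Rb_i$, that is, $b_l=b-b_i$. But then (13) makes the nonzero vector $b-b_i$ a negative multiple of itself. This proves the claim.

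If $b\neq0$, all $b_i$ would lie on the line $\mathbb Rb$. So $b=0$, and all $b_i$ are isotropic. The two isotropic lines split the indices into nonempty classes $I_1,I_2$. Between the classes we have $Q(b_i,b_l)\ne0$ and thus $[v_i,v_l]=-1$.

By (12) and $b=0$, each class carries a nontrivial linear relation of the $v_l$ with coefficient sum zero. Separate its positive and negative terms and normalize. For $\iota=1,2$ we obtain a vector $w_\iota$ which is a convex combination of each of two disjoint subfamilies of $(v_l)_{l\in I_\iota}$. Hence

$$[w_1,w_1]\le-1,\qquad[w_2,w_2]\le-1,\qquad[w_1,w_2]=-1 .$$

The reverse Cauchy–Schwarz inequality and its equality case force $w_1=w_2$. Thus four convex combinations with pairwise disjoint supports coincide, which gives three independent relations. □

## 5 Stable degeneracy for $m+5$ balls

**Theorem 3.** *Let $m\ge3$ and $N\ge m+5$, and let all $K_i$ be the unit ball. For all $c$ in some nonempty open subset of $\mathcal C$, the problem $MDC$ has a global maximizer which is unique up to relabeling, is regular, and has exactly*

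$$n+2\left\lfloor\frac N{m+5}\right\rfloor$$

*contacts, wall contacts included. In particular, LICQ fails at this maximizer.*

We first construct the packing, then the wall contacts, and finally the container.

**The packing.** Let $\theta_0,\dots,\theta_3\in\mathbb R^3\subset\mathbb R^m$ be the vertices of a regular tetrahedron with center $0$ and edge length $2$. Then $|\theta_i|=\kappa:=\sqrt{3/2}$ and $\langle\theta_i,\theta_l\rangle=-\frac12$ for $i\neq l$. Put $\rho_\pm=2\pm\sqrt2$, and let $\mathbf e_l$ denote the standard unit vectors. The packing $x^\circ$ consists of

- four *large* balls $(p,r)=(\rho_+\theta_i,\rho_+)$, $0\le i\le3$,
- four *small* balls $(-\rho_-\theta_i,\rho_-)$, $0\le i\le3$,
- $m-3$ *auxiliary* balls $(\sqrt2\,\mathbf e_l,1)$, $4\le l\le m$.

For $m=3$ this is the known orthoplicial configuration ([18]); for packings whose contact graphs are joins see [3]. Put

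$$\sigma=(0,1,1),\qquad\tau_i=\big(\theta_i,-\tfrac1{\sqrt2},\tfrac1{\sqrt2}\big)\ \ (i\le3),\qquad\tau_l=(\sqrt2\,\mathbf e_l,0,0)\ \ (l\ge4).$$

These vectors form an orthogonal basis with $[\sigma,\sigma]=-1$ and $[\tau_i,\tau_i]=2$. The three kinds of balls correspond to $v_i^+=\sigma+\tau_i$, $v_i^-=\sigma-\tau_i$ and $\sigma+\tau_l$. So all pairs touch, except for the four disjoint pairs $v_i^+,v_i^-$. Consequently

$$|E|+\binom{m+2}2=\binom{m+5}2-4+\binom{m+2}2=(m+1)(m+5)+2. \tag{14}$$

**Lemma 7.** *At $x^\circ$ the space $T$ consists of the motions $\dot v=Av$ with $A$ skew for $[\cdot,\cdot]$. It has dimension $\binom{m+2}2$, and $x^\circ$ is clean.*

*Proof.* Along a direction in $T$ all entries of the Gram matrix are stationary, except possibly $[v_i^+,v_i^-]$, with derivative $\gamma_i$. For $i\ne l$ the vector $v_i^++v_i^--v_l^+-v_l^-$ vanishes at $x^\circ$, so its square is stationary. This gives $\gamma_i+\gamma_l=0$ for all $i\ne l$ in $\{0,\dots,3\}$, and hence all $\gamma_i$ vanish.

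Thus $[\dot v,v']+[v,\dot v']=0$ for all balls $v,v'$. Since the balls span $\mathbb R^{m+2}$, the assignment $v\mapsto\dot v$ extends to a unique skew map. Conversely, for small skew $A$ the map $\exp(A)$ takes $x^\circ$ into $S$. Now apply Lemma 1. □

**The wall contacts.** For a packing of balls, call a unit vector *free* for ball $i$ if it is none of the contact normals $u_{il}$. We consider representations

$$\ell=\sum_{k=1}^s\mu_k\,a_{i_k,u_k}-\sum_{e\in F}\omega_eDg_e,\qquad F\subset E,\quad\mu_k>0,\quad\omega_e>0, \tag{15}$$

of a linear form $\ell$. Such a representation is *firm* if the space $W$ from (5), formed with $z_k=u_k$, is trivial.

**Lemma 8.** *Let a firm representation (15) and finitely many further forms $a_{i,u}$ be given. After an arbitrarily small change of $u_1,\dots,u_s$, there is a firm representation of $\ell$ with $F=E$ which uses exactly the old and the further forms.*

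*Proof.* Regard the right hand side of (15) as a function of $(\omega,\mu,u_1,\dots,u_s)$. Let $\xi$ be annihilated by the range of its derivative. Then $\xi\in T_F$, $a_{i_k,u_k}\xi=0$ and $\dot p_{i_k}\in\mathbb Ru_k$. So $\xi\in W=\{0\}$, and the function is a submersion.

For small $\varepsilon>0$ it therefore attains, at a nearby argument, the value $\ell-\varepsilon\sum a_{i,u}+\varepsilon\sum_{e\in E\setminus F}Dg_e$, where the first sum runs over the further forms. Firmness survives small changes and the addition of constraints. □

**Lemma 9.** *At $x^\circ$ the form $Df$ has a representation (15) with $F=E$ and free normals, such that the forms $a_{i_k,u_k}$ restrict to a basis of the dual space of $T$.*

*Proof.* Up to a positive factor, $Df\,\xi=\sum r_i^{m-1}\dot r_i$. By (1), equation (15) then says that on each ball the weighted normals sum to zero and the weights sum to $r_i^{m-1}$. In Steps 1 and 2 we keep this exponent, but consider only the eight large and small balls, as a packing in $\mathbb R^3$. Its space $T$ is denoted by $T^{(3)}$.

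*Step 1: a symmetric representation.* Give the large ball $i$ the free wall normal $\theta_i/\kappa$ with weight $\mu$. Use the weights $\alpha,\beta,\gamma$ for large–large, large–small and small–small contacts.

On the large ball $i$, the normals towards large balls sum to $-2\theta_i$, and those towards small balls sum to $-(1+\sqrt2)\theta_i$. On the small ball $i$ the corresponding sums are $(1-\sqrt2)\theta_i$ and $2\theta_i$. So we need

$$2\gamma=(\sqrt2-1)\beta,\qquad3\beta+3\gamma=\rho_-^{m-1},$$

$$\mu=\kappa\big(2\alpha+(1+\sqrt2)\beta\big),\qquad3\alpha+3\beta+\mu=\rho_+^{m-1}.$$

The first line gives $\beta,\gamma>0$ and $(1+\sqrt2)\beta=\frac23\rho_-^{m-1}$. The second line gives

$$(3+2\kappa)\,\alpha=\rho_+^{m-1}-3\beta-\tfrac23\kappa\rho_-^{m-1}>\rho_+^{m-1}-2\rho_-^{m-1}>0 ,$$

and then $\mu>0$.

This representation is firm. Indeed, for $\xi\in W$ the large balls satisfy $\dot p_i=-\dot r_i\theta_i/\kappa$, and their mutual contacts give $(1+1/\kappa)(\dot r_i+\dot r_l)=0$. Hence they are at rest. The skew map from Lemma 7 then vanishes on four independent vectors in $\mathbb R^5$. Its rank is even, so it is zero.

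*Step 2: wall contacts on the small balls.* The four forms from Step 1 restrict to a basis of the dual of the four-dimensional space of translations and dilations, and they vanish on rotations about the origin.

Consider the skew map with $\tau_0\mapsto\tau_1$, $\tau_1\mapsto-\tau_0$, which vanishes on the other basis vectors. It changes the radii of the small balls $0$ and $1$ at different rates. Add a translation and a dilation such that the four forms vanish on the sum. The two rates are still different, so by symmetry we may assume that the rate of the small ball $0$ is nonzero.

On this ball $\dot r$ is the mean of the two forms with the normals $\pm\theta_0/\kappa$. One of them is therefore independent of the first four forms on $T^{(3)}$. It also vanishes on rotations.

On the small balls $1,2,3$ choose the normals $\theta_2/\kappa$, $\theta_3/\kappa$, $\theta_1/\kappa$, respectively. These three forms are independent on rotations, because $\theta_1\times\theta_2$, $\theta_2\times\theta_3$, $\theta_3\times\theta_1$ are independent. Hence all eight forms are independent on $T^{(3)}$.

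Independence is an open condition, so we may move the new normals slightly to make them free, and then apply Lemma 8. We obtain a firm representation in $\mathbb R^3$ with one free normal on each of the eight balls, and with forms independent on $T^{(3)}$.

*Step 3: passage to $\mathbb R^m$.* Give each auxiliary ball the free normals $\pm\mathbf e_1$ with weights $\frac12$, and let $F$ consist of the contacts among the first eight balls. This represents $\sum r_i^{m-1}\dot r_i$ in $\mathbb R^m$. A motion in $W$ keeps the auxiliary balls at rest. On each other ball it satisfies $\dot p=-\dot r\,u\in\mathbb R^3$, so it vanishes by Step 2. Thus the representation is firm.

To check independence on $T$, let $U=\operatorname{span}\{\sigma,\tau_0,\dots,\tau_3\}$. For $w\in U$ and $l\ge4$ consider the skew map $Av=[v,\tau_l]\,w-[v,w]\,\tau_l$. It translates all balls other than $\sigma+\tau_l$ in the direction $\pm\mathbf e_l$, which none of the chosen forms detects. On the ball $\sigma+\tau_l$ it produces arbitrary values of $\dot r$ and $\langle\mathbf e_1,\dot p\rangle$ as $w$ varies.

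So in a combination of the chosen forms which vanishes on $T$, the auxiliary coefficients are zero. Skew maps of $U$, extended by zero, show that the other eight are zero too.

Finally, the forms $a_{i,u}$ with free $u$ span all linear forms. We use them to complete the chosen forms to a basis of the dual of $T$, and apply Lemma 8 once more. □

*Proof of Theorem 3.* Let $\bar x$ consist of $\lfloor N/(m+5)\rfloor$ disjoint translates of $x^\circ$, with the normals from Lemma 9, and of further isolated balls. Give each isolated ball the $m+1$ normals of a regular simplex, with equal weights. After a translation and a dilation, the union $B$ of all balls lies in the interior of $Y$.

The packing is clean, the wall forms are a basis of the dual of $T$, and all multipliers are positive. By (14) the number of contacts is as asserted. The points $y_k=p_{i_k}+r_{i_k}u_k$ are distinct, and each lies on only one ball.

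By a partition of unity, choose a smooth function $c^0$ which equals $\langle u_k,y-y_k\rangle$ near each $y_k$ and is negative on $B\setminus\{y_1,y_2,\dots\}$. Let $\chi\ge0$ be smooth with zero set $B$. All derivatives of $\chi$ vanish on $B$. Put $c^t=c^0+t\chi$ and $C^t=\{y\in Y\mid c^t(y)\le0\}$. If $|J|>1$, let the other defining functions be $-1$.

The compact sets $C^t$ decrease to $B$ as $t\to\infty$. Sard's theorem for $-c^0/\chi$ on $Y\setminus B$ shows that $c^t\in\mathcal C$ for almost all large $t$. We consider only such $t$.

The wall contacts of $\bar x$ in $C^t$ are exactly at the $y_k$, and they are nondegenerate. Conditions (R2) and (R3) hold by construction, and (R4) is void since $T_0=\{0\}$. So $\bar x$ is regular. As the containers decrease, there is one neighborhood of $\bar x$ in which it is the only maximizer for all large $t$.

As $t\to\infty$, every limit of global maximizers of the closed problems is a packing of $N$ balls in $B$ with total volume $\operatorname{vol}B$. An open ball stays connected after removal of finitely many points, so each of these balls lies in a single $B_i(\bar x)$. Each $B_i(\bar x)$ must receive at least one ball, hence exactly one, and must coincide with it. The limit is therefore a relabeling of $\bar x$.

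It follows that for some large $t$ the global maximizers of the closed problem are exactly the relabelings of $\bar x$. Lemma 3 now gives the assertion on a neighborhood of $c^t$. □

## 6 Final remarks

The proofs of Theorems 1 and 2 use only that $f$ is a smooth function of $r$ with positive partial derivatives and a positive definite Hessian. They cover, for example, total volume with different prices for the bodies. They do not cover the sum of the radii. Nor do they cover bodies which may also rotate, since the functions $g_e$ are then in general not convex.

Theorem 3 does not contradict the remark on several bodies in [20], where the shapes may be perturbed as well. It shows that for $m\ge3$ and $N\ge m+5$ perturbing the container alone does not suffice. For such ball problems, convergence theories of numerical methods cannot treat LICQ as a generic property of the container, while (R1)–(R4) remain available.

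We have proved an open and dense statement for global maximizers and a generic statement for all local maximizers. We do not know whether the latter also holds on an open dense set, because local maximizers could accumulate at packings with a vanishing radius.

## References

1. M. Aigner, G.M. Ziegler, *Proofs from THE BOOK,* Springer, Berlin, 1998.
2. M. Andreatta, A. Bezdek, J.P. Boroński, *The problem of Malfatti: two centuries of debate,* The Mathematical Intelligencer, Vol. 33 (2011), 72-76.
3. H. Chen, *Apollonian ball packings and stacked polytopes,* Discrete & Computational Geometry, Vol. 55 (2016), arXiv:1306.2515.
4. R. Connelly, S.J. Gortler, E. Solomonides, M. Yampolskaya, *The isostatic conjecture,* Discrete & Computational Geometry, Vol. 64 (2020), arXiv:1702.08442.
5. R. Connelly, S.J. Gortler, L. Theran, *Rigidity for sticky discs,* Proceedings of the Royal Society A, Vol. 475 (2019), arXiv:1809.02006.
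6. R. Connelly, Z. Zhang, *Rigidity of circle packings with flexible radii,* arXiv:2206.07165.
7. S. Dewar, *Homothetic packings of centrally symmetric convex bodies,* arXiv:2011.03436.
8. D. Drusvyatskiy, A.D. Ioffe, A.S. Lewis, *Generic minimizing behavior in semialgebraic optimization,* SIAM Journal on Optimization, Vol. 26 (2016), 513-534.
9. H. Günzel, H.Th. Jongen, O. Stein, *Generalized semi-infinite programming: on generic local minimizers,* Journal of Global Optimization, Vol. 42 (2008), 413-421.
10. R. Hettich, K.O. Kortanek, *Semi-infinite programming: theory, methods, and applications,* SIAM Review, Vol. 35 (1993), 380-429.
11. M.W. Hirsch, *Differential Topology,* Springer, New York, 1976.
12. F. John, *Extremum problems with inequalities as subsidiary conditions,* in: Studies and Essays, R. Courant Anniversary Volume, Interscience, New York, 1948, 187-204.
13. H.Th. Jongen, P. Jonker, F. Twilt, *Nonlinear Optimization in Finite Dimensions,* Kluwer, Dordrecht, 2000.
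14. H.Th. Jongen, V. Shikhman, *Generalized semi-infinite programming: the nonsmooth symmetric reduction ansatz,* SIAM Journal on Optimization, Vol. 21 (2011), 193-211.
15. A. Kotlov, L. Lovász, S. Vempala, *The Colin de Verdière number and sphere representations of a graph,* Combinatorica, Vol. 17 (1997), 483-521.
16. A.S. Lewis, *Active sets, nonsmoothness, and sensitivity,* SIAM Journal on Optimization, Vol. 13 (2002), 702-725.
17. J.N. Mather, *Distance from a submanifold in Euclidean space,* Proceedings of Symposia in Pure Mathematics, Vol. 40, Part 2 (1983), 199-216.
18. K. Nakamura, *The local-global principle for integral bends in orthoplicial Apollonian sphere packings,* arXiv:1401.2980.
19. O. Schramm, *How to cage an egg,* Inventiones Mathematicae, Vol. 107 (1992), 543-560.
20. O. Stein, *A semi-infinite approach to design centering,* in: S. Dempe, V. Kalashnikov (eds): Optimization with Multivalued Mappings, Springer, New York, 2006, 209-228.
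21. Y. Yomdin, *On the local structure of a generic central set,* Compositio Mathematica, Vol. 43 (1981), 225-238.
22. V.A. Zalgaller, G.A. Los', *The solution of Malfatti's problem,* Journal of Mathematical Sciences, Vol. 72 (1994), 3163-3177.
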